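\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\Rob}{\mathsf{Rob}}
\newcommand{\cwd}{\mathsf{cwd}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Dt}{\tilde{D}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Robustness Transfer Meets the Triangle Inequality:\\ Does the Proof Need an Optimal Transport?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{sehwag2022} showed that replacing real data by a proxy distribution changes the average robustness of any classifier by at most the conditional Wasserstein distance. Both of their proofs use an optimal coupling. We give a self-contained four-line proof that selects no coupling and no adversarial example. It works in every metric space and needs no moment assumptions. We also exhibit a subset of the plane where the bound is an equality and no optimal coupling exists. The simplification is modest: it removes the one non-elementary ingredient of the shortest published proof we know, but it only ties the folklore argument for the easy half of Kantorovich--Rubinstein duality. We show that this easy half, for bounded functions, is itself a special case of the theorem.
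\end{abstract}

\section{Introduction}

Classifiers are often made robust by training them on synthetic images, although it is their robustness on real images that matters. The main theorem of \citet[Theorem~1]{sehwag2022} connects the two: the gap in expected distance to misclassification is no larger than the cost of transporting one distribution to the other, class by class. How much of the theory of optimal transport does this fact require?

\emph{Q.1 Can the bound be read directly from the definitions?} Average robustness and conditional Wasserstein distance are built from the metric using only infima and expectations. Both operations preserve inequalities. Applying them to a single triangle inequality gives the theorem.

\emph{Q.2 Does this remove anything of substance?} The shorter published proof begins by taking an optimal coupling for each class. On complete separable spaces such couplings exist by a compactness theorem. On general metric spaces they need not exist, even in cases where the bound is attained.

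\emph{Q.3 Is anything left to remove?} Two ingredients remain: the triangle inequality, and the passage from a pointwise bound to a bound by transport cost. We recover each of them as a special case of the theorem.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the transfer bound at full strength, using only basic properties of infima and expectations (Theorem~\ref{thm:main}).
\item We show that the optimal coupling in the earlier proofs is a real extra requirement (Theorem~\ref{thm:noopt}).
\item We show that the bound implies both remaining ingredients (Theorem~\ref{thm:converse}).
\end{itemize}
We claim no new proof idea for Theorem~\ref{thm:main}. Section~\ref{sec:related} says exactly which arguments we improve on and which we only match.

\section{Transferring robustness without optimal couplings}

This section states the results. Their proofs are in Appendix~\ref{app:theory}.

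\medskip
\noindent\textbf{Notation.} Inputs lie in a metric space $(\cX,d)$, and measures on $\cX$ and $\cX\times\cX$ are Borel. For a distribution $D$ on $\cX\times\cY$, we write $D\mid y$ for the law of the input given the label $y$. The set $\cJ(\mu,\nu)$ consists of the couplings of $\mu$ and $\nu$, that is, the laws of pairs $(x,x')$ with $x\gets\mu$ and $x'\gets\nu$. Expectations of nonnegative functions take values in $[0,\infty]$, and $\inf\emptyset=\infty$. The label set $\cY$ is usually finite, but the proof applies to any label space on which the definitions below make sense.

\subsection{Understanding the bound as an averaged triangle inequality}

We use the two quantities of \citet{sehwag2022}.

\begin{definition}[Average robustness]
For a classifier $h:\cX\to\cY$, let
\[
r_y(x)=\inf_{z:\,h(z)\neq y}d(z,x),
\qquad
\Rob_d(h,D)=\Ex_{(x,y)\gets D}[r_y(x)].
\]
We call $r_y(x)$ the margin of $(x,y)$.
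\end{definition}

\begin{definition}[Conditional Wasserstein distance]
Let
\[
W_d(\mu,\nu)=\inf_{J\in\cJ(\mu,\nu)}\ \Ex_{(x,x')\gets J}[d(x,x')],
\qquad
\cwd_d(D,\Dt)=\Ex_{(\cdot,y)\gets D}\big[W_d(D\mid y,\Dt\mid y)\big].
\]
\end{definition}

\begin{theorem}[Transfer bound of Sehwag et al.]\label{thm:main}
If $D$ and $\Dt$ have the same label marginal, then every classifier $h:\cX\to\cY$ satisfies
\[
|\Rob_d(h,\Dt)-\Rob_d(h,D)|\le\cwd_d(D,\Dt).
\]
\end{theorem}

Here $|a-b|\le c$ means $a\le b+c$ and $b\le a+c$. This agrees with the usual meaning whenever $a-b$ is defined, and it also covers $a=b=\infty$.

\subsection{Why avoid optimal couplings? They need not exist}

On complete separable metric spaces, the infimum defining $W_d$ is attained \citep[Theorem~4.1]{villani2009}. The proof uses tightness, Prokhorov's theorem and lower semicontinuity of the cost. This covers the usual image spaces, where our gain is only that this machinery is no longer needed. On other spaces the existence statement can be false.

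\begin{theorem}[Equality without optimizers]\label{thm:noopt}
There are a bounded set $\cX\subset\mathbb{R}^2$ with the Euclidean metric, a binary classifier $h$, and distributions $D,\Dt$ carried by a single common label, such that
\[
\Rob_d(h,\Dt)-\Rob_d(h,D)=\cwd_d(D,\Dt)=1,
\]
while every coupling of their inputs has cost strictly greater than $1$.
\end{theorem}

\subsection{What remains? Recovering the ingredients from the bound}

One might hope that margins are special enough to allow a shortcut that general Lipschitz functions do not. At the generality of Theorem~\ref{thm:main} they are not special: after adding one coordinate to the space, every nonnegative $1$-Lipschitz function is a margin.

\begin{theorem}[Converses]\label{thm:converse}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\cX$ be finite and let $d:\cX\times\cX\to[0,\infty)$ be any symmetric function. If the conclusion of Theorem~\ref{thm:main} holds for all binary classifiers and all pairs of point masses with a common label, then $d$ satisfies the triangle inequality.
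\item[(b)] For any metric space $(\cX,d)$, distributions $\mu,\nu$ on $\cX$, and bounded $1$-Lipschitz function $f:\cX\to\mathbb{R}$, the inequality
\begin{equation}\label{eq:kr}
\Big|\Ex_{\mu}[f]-\Ex_{\nu}[f]\Big|\le W_d(\mu,\nu)
\end{equation}
is an instance of Theorem~\ref{thm:main} for a binary classifier on $\cX\times\mathbb{R}$.
\end{enumerate}
\end{theorem}

Inequality~\eqref{eq:kr} is the easy half of Kantorovich--Rubinstein duality. Every proof of Theorem~\ref{thm:main} therefore proves it as well.

\section{Related work}\label{sec:related}

\noindent\textbf{Lipschitz functions and transport.} It is classical that the distance to a nonempty set is $1$-Lipschitz. Inequality~\eqref{eq:kr} and its proof by integration against an arbitrary coupling are also classical \citep{kr1958,villani2009}. These are the ideas behind our proof.

\medskip
\noindent\textbf{Robustness under Wasserstein shifts.} The closest precursor of the transfer bound that we know is Theorem~4 of \citet{fawzi2018}. There, a generator within Wasserstein distance $\delta$ of the data adds $\delta$ to an upper bound on expected robustness, measured as the distance to a change of prediction. \citet{pydi2019} study adversarial risk through couplings, and \citet{kumar2022} certify accuracy under Wasserstein-bounded shifts. \citet{honguyen2020} and \citet{yam2026} express worst-case error over transport-based neighborhoods in terms of margins.

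\medskip
\noindent\textbf{Comparison with \citet{sehwag2022}.} Their Appendix~A.1 contains two arguments (Table~\ref{tab:compare}). The first constructs two distributions of nearest adversarial examples, identifies robustness with a transport cost, and applies the triangle inequality for Wasserstein distance. The second is the shortest published proof of the theorem that we know. It takes an optimal coupling in each class and applies the triangle inequality inside the expectation. Our proof is a pruning of this second one. We take the infimum over couplings after deriving the inequality, so no minimizer or approximate minimizer is needed.

\begin{table}[ht]
\centering
\caption{\textbf{What each proof uses} beyond the metric axioms, infima and expectations.}
\label{tab:compare}
\smallskip
\begin{tabular}{lccc}
\toprule
 & Selection of & Triangle inequality & Existence of \\
 & adversarial examples & for $W_d$ & optimal couplings\\
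\midrule
Sehwag et al., first proof & yes & yes & yes\\
Sehwag et al., second proof & no & no & yes\\
Appendix~\ref{app:main} & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Comparison with the folklore argument.} Under the hypotheses of Kantorovich--Rubinstein duality, one can also cite that theorem and apply it to $r_y$. The citation then contains the work. If one replaces it by the standard proof of its easy half, one obtains our argument up to presentation. We have not found a proof strictly simpler than that one.

\section{Discussion and Broader Outlook}

The transfer bound is an averaged triangle inequality. It depends on no regularity of the classifier and on no structure of optimal transport plans. Theorem~\ref{thm:converse} is not a lower bound on the length of proofs. It does show that a substantially simpler proof for all metric spaces would also be a new proof of~\eqref{eq:kr}, whose standard proof is one integration followed by one infimum.

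\section{Reproducibility}

The paper has no experiments. The proofs of Theorems~\ref{thm:main} and~\ref{thm:converse} use no cited result. The proof of Theorem~\ref{thm:noopt} uses the existence of a Bernstein set, which we state where it is needed.

\begin{thebibliography}{11}

\bibitem[Fawzi et~al.(2018)]{fawzi2018}
Alhussein Fawzi, Hamza Fawzi, and Omar Fawzi.
Adversarial vulnerability for any classifier.
In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1802.08686.

\bibitem[Halmos(1950)]{halmos1950}
Paul R. Halmos.
\emph{Measure Theory}. Van Nostrand, 1950.

\bibitem[Ho-Nguyen and Wright(2020)]{honguyen2020}
Nam Ho-Nguyen and Stephen J. Wright.
Adversarial classification via distributional robustness with Wasserstein ambiguity.
arXiv:2005.13815, 2020.

\bibitem[Kantorovich and Rubinstein(1958)]{kr1958}
Leonid V. Kantorovich and Gennady Sh. Rubinstein.
On a space of completely additive functions.
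\emph{Vestnik Leningrad. Univ.}, 13(7):52--59, 1958.

\bibitem[Kumar et~al.(2022)]{kumar2022}
Aounon Kumar, Alexander Levine, Tom Goldstein, and Soheil Feizi.
Certifying model accuracy under distribution shifts.
arXiv:2201.12440, 2022.

\bibitem[McShane(1934)]{mcshane1934}
Edward J. McShane.
Extension of range of functions.
\emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem[Oxtoby(1980)]{oxtoby1980}
John C. Oxtoby.
\emph{Measure and Category}. Springer, second edition, 1980.

\bibitem[Pydi and Jog(2019)]{pydi2019}
Muni Sreenivas Pydi and Varun Jog.
Adversarial risk via optimal transport and optimal couplings.
arXiv:1912.02794, 2019.

\bibitem[Sehwag et~al.(2022)]{sehwag2022}
Vikash Sehwag, Saeed Mahloujifar, Tinashe Handina, Sihui Dai, Chong Xiang, Mung Chiang, and Prateek Mittal.
Robust learning meets generative models: Can proxy distributions improve adversarial robustness?
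In \emph{International Conference on Learning Representations}, 2022. arXiv:2104.09425.

\bibitem[Villani(2009)]{villani2009}
C\'edric Villani.
\emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Yam and Lau(2026)]{yam2026}
Hon Ming Yam and Chun Pong Lau.
Move and reweight: Robust accuracy under joint distribution shifts reduces to margins.
arXiv:2612.05369, 2026.

\end{thebibliography}

\appendix
\section{Theoretical results}\label{app:theory}

Appendix~\ref{app:main} is the entire proof of the main theorem. It does not depend on the subsections after it.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Theorem~\ref{thm:main}.}
\emph{If $D$ and $\Dt$ have the same label marginal, then every classifier $h$ satisfies $|\Rob_d(h,\Dt)-\Rob_d(h,D)|\le\cwd_d(D,\Dt)$.}

\begin{proof}
For every label $y$, all $x,x',z\in\cX$ and every $J\in\cJ(D\mid y,\Dt\mid y)$, each line below follows from the previous one by the operation shown:
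\begin{align*}
d(z,x)&\le d(z,x')+d(x,x')
 &&\text{triangle inequality,}\\
r_y(x)&\le r_y(x')+d(x,x')
 &&\text{infimum over $z$ with $h(z)\ne y$,}\\
\mathbb{E}_{D\mid y}[r_y]&\le \mathbb{E}_{\Dt\mid y}[r_y]+\mathbb{E}_{J}[d]
 &&\text{expectation over $(x,x')\gets J$,}\\
\Rob_d(h,D)&\le\Rob_d(h,\Dt)+\cwd_d(D,\Dt)
 &&\text{infimum over $J$, then expectation over $y$.}
\end{align*}
The last expectation is over the common label marginal. Starting from $d(z,x')\le d(z,x)+d(x,x')$ gives the other direction in the same way.
\end{proof}

The third line needs no assumption on $h$: the second line holds for all $x,x'$, so $r_y$ is either continuous or identically $\infty$, and hence measurable. Nothing is subtracted, so infinite values need no separate treatment.

\subsection{Proof of Theorem~\ref{thm:noopt}}

We use the classical device of restricting a measure to a set of full outer measure \citep[\S17]{halmos1950}.

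\begin{proof}
Bernstein's theorem \citep[Chapter~5]{oxtoby1980} gives a partition $[0,1]=A\sqcup B$ in which both parts meet every uncountable closed subset of $[0,1]$. Both parts are therefore dense. Moreover, a Borel subset of $[0,1]$ that misses either part is null for Lebesgue measure $\lambda$, since otherwise it would contain a compact set of positive measure.

Let $\cX=(A\times\{0\})\cup(B\times\{1\})$. Its Borel sets have the form
\[
U=\big((S\cap A)\times\{0\}\big)\cup\big((T\cap B)\times\{1\}\big),
\qquad S,T\subseteq[0,1]\text{ Borel}.
\]
Set $\mu(U)=\lambda(S)$ and $\nu(U)=\lambda(T)$. Two choices of $S$ differ by a Borel set that misses $A$, so $\mu$ is well defined. If sets $U_i$ are disjoint, then $S_i\cap S_j$ misses $A$ for $i\neq j$ and is null, so $\mu$ is countably additive. The same holds for $\nu$. Thus $\mu$ and $\nu$ are probability measures carried by $A\times\{0\}$ and $B\times\{1\}$ respectively.

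For $a\in A$ and $b\in B$, the distance from $(a,0)$ to $(b,1)$ is $\sqrt{1+(a-b)^2}>1$. Hence every coupling has cost greater than $1$. On the other hand, partition $[0,1]$ into $n$ intervals of equal length and choose one uniformly. Draw $x\gets\mu$ and $x'\gets\nu$ independently, each conditioned on having its first coordinate in that interval. This is a coupling of cost at most $\sqrt{1+n^{-2}}$. Therefore $W_d(\mu,\nu)=1$.

Attach the label $1$ to $\mu$ and $\nu$ to obtain $D$ and $\Dt$, and let $h(s,t)=t$. The margin $r_1$ is the distance to $A\times\{0\}$. It equals $0$ on that set, and it equals $1$ on $B\times\{1\}$ because $A$ is dense. So $\Rob_d(h,D)=0$ and $\Rob_d(h,\Dt)=1=\cwd_d(D,\Dt)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{proof}
(a) Given $x,x',z$, let $h$ equal $1$ at $z$ and $0$ elsewhere. Let $D$ and $\Dt$ be the point masses at $x$ and $x'$, both with label $0$. Their average robustness values are $d(z,x)$ and $d(z,x')$, and their only coupling costs $d(x,x')$. The assumed conclusion reads $|d(z,x)-d(z,x')|\le d(x,x')$.

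(b) Adding a constant to $f$ does not change~\eqref{eq:kr}, so assume $f\ge0$. Give $\cX\times\mathbb{R}$ the metric $\hat d((x,s),(x',s'))=d(x,x')+|s-s'|$. Let $h(z,s)=1$ if $s\ge f(z)$, and $h(z,s)=0$ otherwise. For the label $0$, the margin at the point $(x,0)$ is
\[
\inf_{z}\ \inf_{s\ge f(z)}\big(d(z,x)+|s|\big)=\inf_z\big(d(z,x)+f(z)\big)=f(x).
\]
The last equality is the formula of \citet{mcshane1934}: the Lipschitz condition gives ``$\ge$'', and $z=x$ gives ``$\le$''.

Place $\mu$ and $\nu$ on $\cX\times\{0\}$ and attach the label $0$ to obtain $D$ and $\Dt$. Then $\Rob_{\hat d}(h,D)=\mathbb{E}_\mu[f]$ and $\Rob_{\hat d}(h,\Dt)=\mathbb{E}_\nu[f]$. Every coupling of their inputs is carried by $(\cX\times\{0\})^2$, where $\hat d$ agrees with $d$. Hence $\cwd_{\hat d}(D,\Dt)=W_d(\mu,\nu)$, and Theorem~\ref{thm:main} for these data is exactly~\eqref{eq:kr}.
\end{proof}

\subsection{Mixing real and proxy data}

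\citet[Appendix~A.3]{sehwag2022} also bound the gap for a mixture $\bar D=pD+(1-p)\Dt$ with $p\in[0,1]$, by constructing a further coupling from an optimal one. That construction can be dropped too. Average robustness is linear in the distribution, so for finite robustness values Theorem~\ref{thm:main} gives
\[
|\Rob_d(h,\bar D)-\Rob_d(h,D)|=(1-p)\,|\Rob_d(h,\Dt)-\Rob_d(h,D)|\le(1-p)\,\cwd_d(D,\Dt).
\]

\end{document}
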